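\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bZ}{\boldsymbol Z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\kl}{kl}

\title{The Easiest Preference to Identify:\\ An Isoperimetric Limit on Multi-Objective Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On selected two-arm instances, additional objectives are known to make best-arm identification easier. We determine how large this gain can be on typical instances, with any number of arms and a freely chosen preference. We prove a comparison theorem for $K$ arms drawn from a population. Every selection rule that ignores the names of the arms, and that both keeps and rejects at least $k$ of them, is at least as hard to identify as the top $k$ arms of a single-objective bandit. The single-objective bandit is determined by the isoperimetry of the population, and the comparison loses only a constant independent of all dimensions. For Gaussian populations and $k\le K/2$, the least typical characteristic time over all such rules is of order $\lambda^{-1}\{K/\log(K/k)+k^2\log(K/k)\}$. Here $\lambda$ is the largest population variance visible to one measurement, and a linear scalarization attains the bound. As $K\to\infty$, the best gain over a single objective is exactly $\lambda$ when the objectives have unit variance, so independent objectives give none. For preference orders with a unique optimum, the comparison holds at every quantile and every $K$ within a factor $1.21$. Finally, we compute the exponent of the typical cost of Pareto identification, which peaks at $K^{2+o(1)}$ when there are $\log K$ objectives.
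\end{abstract}

\section{Introduction}

In best-arm identification (BAI), a learner samples $K$ arms until it can name the best one with a prescribed confidence. The cost per unit of $\log(1/\delta)$ is the characteristic time \citep{gk16}. With $M$ objectives, one must first decide what ``best'' means. The options include a weighted sum, a lexicographic order, Pareto dominance, a majority vote among the objectives, and the mean win rate used by leaderboards. Each defines a different statistical problem.

\citet{xue26} showed that this choice matters. On two-arm instances, they found that a larger optimal set can be cheaper to identify, that the benefit of vector feedback varies with the order, and that a multi-objective task can be $M$ times cheaper than its easiest objective. These instances are aligned with the preference. On instances built from language-model ratings, the same paper observed that most Pareto and linear gains are below one. That could be a weakness of these particular preferences, or it could be unavoidable. We therefore ask: \emph{Among all ways of selecting arms from their reward vectors, which is the easiest to identify on a typical instance, and how much can it gain over a single objective?}

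Existing theory fixes a preference and optimizes the algorithm. Our question also optimizes the preference, over a class that has no convexity, monotonicity or transitivity, and in which the comparison of two arms may depend on all the others. Isoperimetry is a natural tool, but a direct application is too weak. For a single winner and standard Gaussian means, applying it to the answer regions in $\R^{KM}$ gives a lower bound of order $\log K$. The correct order is $K/\log K$.

We close this gap by reducing any rule on $K$ arms to a pair of sets in the reward space of one arm. The reduction uses only that the rule ignores the names of the arms. We obtain the following results.
\begin{itemize}
\item We prove a dimension-free comparison between every such rule and single-objective top-$k$ identification (Theorem~\ref{thm:main}). It covers vector, coordinate and general linear feedback. It also holds at fixed confidence for algorithms that need only be correct on average.
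\item For Gaussian populations, we find the optimal cost over all rules, up to universal constants, for every answer size (Corollary~\ref{cor:gauss}). We find the exact constant as $K\to\infty$ (Theorem~\ref{thm:sharp}). A gain requires both correlated objectives and feedback that observes them together.
\item For preference orders, we prove a stochastic comparison with constant $1.21$ for every $K$ (Theorem~\ref{thm:orders}). For log-concave populations, we show that linear scalarization is optimal up to a constant whenever $k$ is proportional to $K$ (Corollary~\ref{cor:lc}).
\item We determine the exponent of the typical cost of Pareto identification (Theorem~\ref{thm:pareto}). Independent objectives first make it polynomially harder. They make it easier than scalar BAI only after every arm has become optimal.
\end{itemize}

\section{Related Work}

Our results draw on pure exploration and on isoperimetric limits to stable decisions.

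\paragraph{Pure exploration.}
Characteristic-time lower bounds and matching algorithms are due to \citet{kcg16}, \citet{gk16} and \citet{dk19}. Pareto identification was studied by \citet{auer16} and \citet{crepon24}, and cone orders by \citet{at23} and \citet{sb24}. \citet{jang24} study scalar BAI under a prior. \citet{gx26} compare multi-objective and single-objective bandits in terms of regret. The closest work is \citet{xue26}, which introduced the gain over the best single objective and computed it for two arms under three orders.

\paragraph{Isoperimetry and stable decisions.}
Concentration of measure limits the robustness of every classifier \citep{fawzi18}, and isoperimetric tilings govern the cost of replicable estimation \citep{hopkins24}. Quantitative social choice also optimizes stability over all rules on random inputs \citep{moo10}, and \citet{kms12} study boundary measure one coordinate at a time. We use the Gaussian isoperimetric inequality \citep{st74,borell75} and, in Corollary~\ref{cor:lc} only, the recent proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture \citep{bkl26,bk26}. Lemma~\ref{lem:landau} adapts the tournament counting argument of \citet{landau53}. The transition in the number of Pareto maxima at $M\approx\log K$ is known \citep{hwang04,jz23}; Theorem~\ref{thm:pareto} concerns the cost of identifying them.

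To our knowledge, no earlier result determines the least identification cost over all preferences.

\section{Preliminaries}

\paragraph{Notation.}
Let $[K]=\{1,\dots,K\}$ with $K\ge2$. An instance is $\bmu=(\mu_1,\dots,\mu_K)\in(\R^M)^K$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless stated otherwise. For an integer $1\le k\le K/2$, we write $\alpha=k/K$ and $\ell=\log(K/k)$.

\paragraph{Feedback.}
A feedback model is a finite set $\cL$ of matrices with $M$ columns and trivial common kernel. In each round, the learner picks an arm $i$ and a matrix $L\in\cL$, and observes $L\mu_i$ plus independent standard Gaussian noise. Vector feedback is $\cL=\{I_M\}$, and coordinate feedback is $\cL=\{e_1^\top,\dots,e_M^\top\}$. For $n\in\R_+^{\cL}$, put
\[
|n|=\sum_Ln_L,\qquad \|x\|_n^2=\sum_Ln_L\|Lx\|_2^2,\qquad \|x\|=\max_L\|Lx\|_2 .
\]
Then $\|x\|_n^2\le|n|\,\|x\|^2$. All distances refer to $\|\cdot\|$, and $S^r=\{x:\dist(x,S)<r\}$.

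\paragraph{Selection rules.}
A \emph{rule} is a Borel map $A:(\R^M)^K\to2^{[K]}$. It is \emph{neutral} if permuting the arms permutes the answer in the same way. All preferences named in the introduction give neutral rules. For $B\subseteq[K]$, let $\kappa(B)=\min\{|B|,K-|B|\}$. The answer $B$ is \emph{nontrivial} if $\kappa(B)\ge1$.

\paragraph{Fixed-confidence identification.}
An allocation $n_1,\dots,n_K\in\R_+^{\cL}$ is a \emph{certificate} at $\bmu$ if
\[
\sum_i\|\mu_i-\nu_i\|_{n_i}^2\ge2\qquad\text{whenever }A(\bnu)\ne A(\bmu).
\]
The characteristic time $T_A(\bmu)$ is the infimum of $\sum_i|n_i|$ over certificates. By homogeneity, this is the usual max--min definition. An algorithm that errs with probability at most $\delta<1/2$ on every instance satisfies $\E_{\bmu}[\tau]\ge T_A(\bmu)\kl(1-\delta,\delta)$ \citep[Lemma~1]{kcg16}.

We write $T_k(z)$ for the characteristic time of finding the $k$ largest entries of $z\in\R^K$ in a single-objective bandit. Track-and-Stop attains it as $\delta\downarrow0$ \citep{gk16,dk19}.

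\paragraph{Typical instances.}
The means $\mu_1,\dots,\mu_K$ are drawn independently from a \emph{population} $\Pi$ on $\R^M$.

\begin{assumption}[Scalar model]\label{ass:iso}
There is a law $\pi$ on $\R$ with a positive, even, log-concave density, distribution function $F$ and quantile function $Q=F^{-1}$, such that
\begin{equation}\label{eq:iso}
\Pi(S^r)\ge F\bigl(Q(\Pi(S))+r\bigr)\qquad\text{for all Borel }S\subseteq\R^M\text{ and }r>0.
\end{equation}
\end{assumption}

We call $\pi$ a scalar model of $\Pi$ and let $\bZ=(Z_1,\dots,Z_K)\sim\pi^{\otimes K}$. Eq.~(\ref{eq:iso}) says that neighborhoods grow under $\Pi$ at least as fast as half-lines grow under $\pi$. Every such $\pi$ is a scalar model of itself \citep{bobkov96}.

If $\Pi$ has covariance $\Sigma\ne0$, define
\begin{equation}\label{eq:lambda}
\lambda=\max_{L\in\cL}\lambda_{\max}(L\Sigma L^\top).
\end{equation}
The map $x\mapsto\Sigma^{1/2}x$ is $\sqrt\lambda$-Lipschitz from $\|\cdot\|_2$ to $\|\cdot\|$. This gives two families of examples.
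\begin{itemize}
\item The Gaussian isoperimetric inequality is Eq.~(\ref{eq:iso}) for $\Pi=\mathcal N(0,I_M)$, the Euclidean norm and $\pi=\mathcal N(0,1)$. Hence every Gaussian population has scalar model $\mathcal N(0,\lambda)$.
\item The KLS theorem states that isotropic log-concave laws have Cheeger constant at least a universal $c>0$ \citep{bkl26,bk26}; its Cheeger and Poincar\'e forms are equivalent \citep[Theorem~1.5]{milman09}. The integrated form of this inequality is Eq.~(\ref{eq:iso}) for a Laplace law \citep{bh97}. Hence every log-concave population has a scalar model with density proportional to $\exp(-c|z|/\sqrt\lambda)$.
\end{itemize}

Let $L$ attain the maximum in Eq.~(\ref{eq:lambda}), with unit top eigenvector $v$. The \emph{principal rule} selects the $k$ arms with the largest scores $z_i=v^\top L\mu_i$. These scores have variance $\lambda$. Measuring only with $L$ shows that the characteristic time of the principal rule is at most $T_k(z)$. If $L$ and $\Sigma$ have nonnegative entries, the weights $L^\top v$ can be taken nonnegative.

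\section{A Lower Bound for Every Preference}

Let $t_k$ denote the median of $T_k(\bZ)$. Our main result shows that no neutral rule improves on this single-objective benchmark by more than a constant.

\begin{theorem}[Comparison theorem]\label{thm:main}
For every $p\in(0,1/2)$, there is $c_p>0$, depending only on $p$, such that the following holds. Let Assumption~\ref{ass:iso} hold, let $1\le k\le K/2$, and let $A$ be any neutral rule.
\begin{enumerate}
\item[(a)] The characteristic time satisfies
\[
\Prob\bigl(\kappa(A(\bmu))\ge k,\ \ T_A(\bmu)\le c_p\,t_k\bigr)\le p.
\]
\item[(b)] Every adaptive algorithm, with stopping time $\tau$ and output $\widehat A$, satisfies
\[
\Prob\bigl(\kappa(A(\bmu))\ge k,\ \ \widehat A=A(\bmu),\ \ \tau\le c_p\,t_k\bigr)\le\tfrac12+p,
\]
where the probability is over both the instance and the run.
\end{enumerate}
\end{theorem}

The rule and the algorithm may both be designed with full knowledge of $\Pi$. Part~(b) requires no guarantee on individual instances. It therefore also applies to algorithms that are correct only on a model class containing most of the random instances. The constant $1/2$ cannot be lowered, since guessing attains it for $K=2$. Neutrality is needed to exclude rules such as ``always select arm~1''.

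The benchmark has an explicit form. Let $J=F'\circ Q$ and $\bar J(u)=J(\min\{u,1/2\})$, and define
\begin{equation}\label{eq:H}
g(x)=\int_0^x\frac{du}{\bar J(\alpha+u)},\qquad H_k=\sum_{j=1}^K\frac1{g(j/K)^2}.
\end{equation}
For $k+j\le K/2$, the number $g(j/K)$ is the gap between the quantiles of ranks $k$ and $k+j$.

\begin{proposition}[The scalar benchmark]\label{prop:bench}
We have $t_k\asymp H_k$. For each $p>0$, there is $C_p$, depending only on $p$, with $\Prob(T_k(\bZ)>C_pH_k)\le p$. Moreover,
\[
H_k\asymp\frac K\ell+k^2\ell\ \ \text{for }\pi=\mathcal N(0,1),\qquad
H_k\asymp\frac K{\ell^2}+k^2\ \ \text{for the standard Laplace law}.
\]
\end{proposition}

\paragraph{One-arm geometry.}
Theorem~\ref{thm:main} rests on the following reduction. It holds for every population, without Assumption~\ref{ass:iso}.

\begin{lemma}[One-arm reduction]\label{lem:reduction}
Suppose a neutral rule satisfies $\Prob(\kappa(A(\bmu))\ge k,\ T_A(\bmu)<t)\ge p>0$, and put $\sigma=(2t)^{-1/2}$. Then there are Borel sets $U,S\subseteq\R^M$ with $\Pi(U)>0$ and $U^\sigma\cap S=\emptyset$ such that
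\begin{equation}\label{eq:three}
\Pi(S)\ge\frac{p\alpha}{16},\qquad
\Pi(U^\sigma\setminus U)\le\frac{4\,\Pi(U)}{pK},\qquad
\int_U\frac{\Pi(dy)}{\dist(y,S)^2}\le\frac{8t\,\Pi(U)}{pK}.
\end{equation}
\end{lemma}

The sets arise by freezing all arms but one. The set $U$ contains positions of the free arm at which a given answer is cheap to certify, and $S$ contains the positions that change this answer. Neutrality forces $S$ to be large. A cheap certificate forces $U$ to have a thin boundary layer and to lie far from $S$. Isoperimetry limits both properties. In the Gaussian case, the thin layer gives the term $k^2\ell$, and the distance gives the term $K/\ell$.

\section{Limits of Multi-Objective Gains}

We now revisit, on typical instances, the roles of answer size, feedback and preference order. We then study Pareto identification as the number of objectives grows.

\subsection{Larger Optimal Sets Are Typically Harder to Identify}

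\begin{corollary}[The easiest rule]\label{cor:gauss}
Let $\Pi$ be Gaussian and $1\le k\le K/2$. For every $M$ and every feedback model,
\[
\inf_A\ \operatorname{median}T_A(\bmu)\ \asymp\ \frac1\lambda\Bigl(\frac K{\log(K/k)}+k^2\log\frac Kk\Bigr),
\]
where the infimum is over neutral rules that almost surely select $k$ arms. The principal rule attains this order.
\end{corollary}

This follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:bench}, because the principal scores have law $\mathcal N(0,\lambda)$ up to a shift. On a fixed instance, a larger answer can be cheaper \citep{xue26}. On typical instances, the least possible cost grows with $k$, up to constants, until half of the arms are selected.

\subsection{The Value of Feedback Is an Eigenvalue}

Extending the two-arm definition of \citet{xue26}, let
\[
\mathsf{Gain}_A(\bmu)=\frac{\min_{m}T_1(\mu_{1,m},\dots,\mu_{K,m})}{T_A(\bmu)}.
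\]

\begin{theorem}[Sharp constant]\label{thm:sharp}
Let $K\to\infty$. The dimension $M$, the Gaussian population, the feedback model and the neutral rule may all depend on $K$. For every $\eta>0$,
\[
\Prob\Bigl(A(\bmu)\text{ is nontrivial},\ \ T_A(\bmu)\le(1-\eta)\frac K{\lambda\log K}\Bigr)\to0 .
\]
For the principal rule with $k=1$, we have $T_A(\bmu)\,\lambda\log K/K\to1$ in probability. Consequently,
\[
\Prob\Bigl(A(\bmu)\text{ is nontrivial},\ \ \mathsf{Gain}_A(\bmu)\ge(1+\eta)\frac\lambda{\max_m\Sigma_{mm}}\Bigr)\to0,
\]
and for a fixed population and feedback model, the gain of the principal rule tends in probability to $\lambda/\max_m\Sigma_{mm}$.
\end{theorem}

Suppose the objectives have unit variance. The best gain is then $\lambda_{\max}(\Sigma)$ under vector feedback and one under coordinate feedback. If a pull reveals any $s$ chosen objectives, it is the largest eigenvalue of an $s\times s$ principal submatrix of $\Sigma$. With a common correlation $\rho\ge0$, this equals $1+(s-1)\rho$. The factor $M$ thus requires perfectly correlated objectives. With independent objectives, no nontrivial selection has an asymptotic gain, however many objectives each pull reveals.

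\subsection{No Preference Order Is Much Easier Than a Linear One}

For a strict partial order $\prec$ on $\R^M$, let $A_\prec(\bmu)$ be the set of maximal arms. This class includes the Pareto, cone and lexicographic orders and all utility functions.

\begin{theorem}[Comparison at every quantile]\label{thm:orders}
Let Assumption~\ref{ass:iso} hold, and put $\gamma=1+(4^{1/3}-1)^3<1.21$. For every Borel strict partial order, every $K\ge2$ and every $t>0$,
\[
\Prob\bigl(|A_\prec(\bmu)|=1,\ \ T_{A_\prec}(\bmu)<t\bigr)\le\Prob\bigl(T_1(\bZ)\le\gamma t\bigr).
\]
For $K=2$, the inequality holds with $\gamma$ replaced by $1$.
\end{theorem}

For a Gaussian population, the principal rule is therefore within $21\%$ of the easiest order at all quantiles at once, and it is exactly optimal for two arms. Up to constants, the role of linear scalarization extends beyond Gaussian populations.

\begin{corollary}[Log-concave populations]\label{cor:lc}
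For every $p\in(0,1/2)$, there are $c_p,C_p>0$ such that every log-concave population, feedback model and neutral rule satisfy
\[
\Prob\bigl(\kappa(A(\bmu))\ge k,\ \ T_A(\bmu)\le c_p\lambda^{-1}(k^2+K/\ell^2)\bigr)\le p.
\]
The principal rule has characteristic time at most $C_pK^2/\lambda$ with probability at least $1-p$.
\end{corollary}

The two bounds match when $k$ is proportional to $K$, and in particular for any bounded number of arms.

Covariance alone does not control the gain for general populations. Let $\Pi$ be uniform on $\{-1,1\}^M$, with $K=2$ and vector feedback, and prefer the arm with more positive coordinates. If the two counts differ by $D$, every alternative moves at least $D$ entries by at least one, so $T_A\le4/D$. This is typically of order $M^{-1/2}$, although $\lambda=1$.

\subsection{When More Objectives Make Pareto Identification Harder}

Let $T_{\mathrm P}$ be the characteristic time of the Pareto set, and define
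\[
b(\theta)=\begin{cases}\theta(1-\log\theta),&0<\theta\le2,\\ 2-\theta\log2,&\theta\ge2.\end{cases}
\]

\begin{theorem}[Typical Pareto complexity]\label{thm:pareto}
Let $\Pi=\mathcal N(0,I_M)$, with vector feedback, and let $K\to\infty$.
\begin{enumerate}
\item[(a)] If $M/\log K\to\theta\in(0,\infty)$, then $\log T_{\mathrm P}/\log K\to\max\{1,2b(\theta)\}$ in probability.
\item[(b)] If $M/\log K\to\infty$, then all arms are Pareto optimal with probability tending to one, and $MT_{\mathrm P}/K\to4$ in probability.
\end{enumerate}
\end{theorem}

The exponent exceeds one for $\theta$ between about $0.19$ and $2.16$, and it equals two at $\theta=1$. In part~(b), Pareto identification is cheaper than BAI for a fixed objective by the factor $(1+o(1))M/(4\log K)$. Theorem~\ref{thm:sharp} shows that such a saving is possible only because no arm is rejected. In particular, the restriction to nontrivial answers in that theorem is necessary.

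\section{Conclusion and Future Work}

On typical instances, every neutral selection is at least as hard as a single-objective problem determined by the isoperimetry of the population. For Gaussian populations, the easiest rule is, up to constants, a linear scalarization, and the best gain with many arms is an eigenvalue of the covariance.

Our matching upper bounds concern the characteristic time; we do not claim that Theorem~\ref{thm:main}(b) is attained for every $k$. It also remains open to find the easiest rule for a general log-concave population when $k=o(K)$, and the easiest monotone rule when some objectives are negatively correlated.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:reduction}}

Let $S_j(\bmu)$ be the set of $x\in\R^M$ such that replacing $\mu_j$ by $x$ changes the answer, and let $d_j(\bmu)=\dist(\mu_j,S_j(\bmu))$. The sets $\{d_j<r\}$ are projections of Borel sets, so $d_j$ is universally measurable. We first prove two auxiliary lemmas.

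\begin{lemma}[Consequences of a certificate]\label{lem:cert}
Every rule satisfies $T_A(\bmu)\ge2\sum_jd_j(\bmu)^{-2}$. If $T_A(\bmu)<t$ and $\max_i\|\mu_i-\mu_i'\|\le(2t)^{-1/2}$, then $A(\bmu')=A(\bmu)$ and $T_A(\bmu')<4t$. The set $\{T_A<t\}$ is open, and $A$ is locally constant on it.
\end{lemma}

\begin{proof}
Alternatives that move only arm $j$ show that every certificate has $|n_j|\ge2d_j^{-2}$. This proves the first claim.

Take a certificate of total size less than $t$, and write $\|\bmu\|_n^2=\sum_i\|\mu_i\|_{n_i}^2$. Let $0<\epsilon<1$ and $\max_i\|\mu_i-\mu_i'\|\le\epsilon\sqrt{2/t}$. Then $\|\bmu-\bmu'\|_n\le\epsilon\sqrt2$, so $A(\bmu')=A(\bmu)$. Every alternative satisfies $\|\bmu'-\bnu\|_n\ge(1-\epsilon)\sqrt2$, so $n/(1-\epsilon)^2$ is a certificate at $\bmu'$. Taking $\epsilon=1/2$ gives the second claim, and taking $\epsilon$ small gives the third.
\end{proof}

\begin{lemma}[A fresh arm can change the answer]\label{lem:landau}
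For every neutral rule, every arm $i$ and every $s>0$,
\[
\Prob\bigl(\kappa(A(\bmu))\ge k,\ \ \Pi(S_i(\bmu))\le s\bigr)\le4s/\alpha .
\]
\end{lemma}

\begin{proof}
Take $i=1$. Let $D_j$ be the event that exactly one of arms $1$ and $j$ is selected. If $\kappa(A(\bmu))\ge k$, then $D_j$ occurs for at least $k$ indices $j$. By symmetry in arms $2,\dots,K$, the probability to be bounded is at most $\alpha^{-1}\Prob(D_2,\ \Pi(S_1)\le s)$.

Fix $\mu_3,\dots,\mu_K$. Let $W$ be the set of pairs $(\mu_1,\mu_2)$ for which arm $2$ is selected and arm $1$ is not, and let
\[
G=\bigl\{x:\Pi\{y:(y,x)\in W\}\ge1-s\bigr\}.
\]
If $(\mu_1,\mu_2)\in W$ and $\Pi(S_1)\le s$, then $\mu_2\in G$. By neutrality, $W$ is disjoint from its image under swapping the two arms. Hence
\[
\Pi(G)\bigl(\Pi(G)-s\bigr)\le\Pi^{\otimes2}\bigl(W\cap(G\times G)\bigr)\le\tfrac12\Pi(G)^2,
\]
so $\Pi(G)\le2s$. The same argument applies when arm $1$ is selected and arm $2$ is not. Thus $\Prob(D_2,\ \Pi(S_1)\le s)\le4s$.
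\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $E_0=\{\kappa(A)\ge k,\ T_A<t\}$.

\paragraph{Step 1: enlarging one arm at a time.}
Let $E_i$ consist of the instances obtained from a point of $E_0$ by moving each of arms $1,\dots,i$ by less than $\sigma$. These sets are open and increasing. By Lemma~\ref{lem:cert}, such a move preserves the answer, and $E_K\subseteq\{\kappa(A)\ge k,\ T_A<4t\}$. The $K$ sets $E_i\setminus E_{i-1}$ are disjoint, so we can fix $i$ with
\[
\Prob(E_i\setminus E_{i-1})\le1/K,\qquad\Prob(E_{i-1})\ge p .
\]

\paragraph{Step 2: sections.}
Write an instance as $(y,\omega)$, where $y$ is the mean of arm $i$ and $\omega$ lists the other means. For $B\subseteq[K]$, define
\[
U_{\omega,B}=\{y:(y,\omega)\in E_{i-1},\ A(y,\omega)=B\},\qquad
S_{\omega,B}=\{y:A(y,\omega)\ne B\}.
\]
Let $y\in U_{\omega,B}$ and $\|y'-y\|<\sigma$. Then $(y',\omega)$ lies in $E_i$ and is obtained from the same point of $E_0$ as $(y,\omega)$, so its answer is $B$. It follows that $U_{\omega,B}^\sigma$ misses $S_{\omega,B}$. It also follows that the sets $U_{\omega,B}^\sigma\setminus U_{\omega,B}$, for different $B$, are disjoint subsets of the $\omega$-section of $E_i\setminus E_{i-1}$.

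\paragraph{Step 3: choosing a section.}
Draw $\bmu$ conditionally on $E_{i-1}$, and let $(U,S)$ be the pair indexed by $\omega$ and $B=A(\bmu)$. Write $\Prob'$ and $\E'$ for this conditional law. The index $(\omega,B)$ has law $\Pi(U_{\omega,B})\,\Pi^{\otimes(K-1)}(d\omega)/\Prob(E_{i-1})$. Given the index, $\mu_i$ has law $\Pi(\cdot\mid U)$. Step~2 gives
\[
\E'\Bigl[\frac{\Pi(U^\sigma\setminus U)}{\Pi(U)}\Bigr]\le\frac{\Prob(E_i\setminus E_{i-1})}{\Prob(E_{i-1})}\le\frac1{pK}.
\]
The event $\{T_A<4t\}$ is symmetric in the arms, and on it $\sum_jd_j^{-2}<2t$. Since $S=S_i(\bmu)$,
\[
\E'\Bigl[\frac1{\Pi(U)}\int_U\frac{\Pi(dy)}{\dist(y,S)^2}\Bigr]=\E'[d_i^{-2}]\le\frac1p\,\E\bigl[d_i^{-2};\,T_A<4t\bigr]\le\frac{2t}{pK}.
\]
By Markov's inequality, each of the last two bounds in Eq.~(\ref{eq:three}) fails with $\Prob'$-probability at most $1/4$. Lemma~\ref{lem:landau} gives $\Prob'(\Pi(S)\le p\alpha/16)\le1/4$. Hence all three bounds hold with positive probability.
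\end{proof}

\section{Proofs of Theorem~\ref{thm:main}, Proposition~\ref{prop:bench} and Corollary~\ref{cor:lc}}\label{app:main}

Since $\pi$ is even and log-concave, $J$ is positive, concave and symmetric about $1/2$, and $Q'=1/J$. Hence $\bar J$ is concave and nondecreasing, $J\le\bar J$, and $g$ is concave and increasing. In particular,
\begin{equation}\label{eq:doubling}
\bar J(Cu)\le C\bar J(u),\qquad g(x/C)\ge g(x)/C\qquad(C\ge1).
\end{equation}
We first prove Theorem~\ref{thm:main}(a) with $H_k$ in place of $t_k$. Suppose that $\Prob(\kappa(A)\ge k,\ T_A<t)\ge p$. We must show that $H_k\lesssim t$. In Steps~1 and~2, implicit constants may depend on $p$.

Take $U$, $S$ and $\sigma$ from Lemma~\ref{lem:reduction}, and put
\[
a=\Pi(U),\qquad a'=\Pi(U^\sigma),\qquad\beta=1-a,\qquad s=\Pi(S).
\]
Then $\beta\ge1-a'\ge s\gtrsim\alpha\ge1/K$.

\paragraph{Step 1: ranks near the boundary.}
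Since $a'-a\lesssim a/K$ and $1-a'\gtrsim1/K$, we have $1-a\lesssim1-a'$. For $u\in[a,a']$, concavity gives $J(u)\ge J(a)(1-u)/(1-a)\gtrsim J(a)$. By Eq.~(\ref{eq:iso}),
\[
\sigma\le Q(a')-Q(a)=\int_a^{a'}\frac{du}{J(u)}\lesssim\frac a{KJ(a)}.
\]
Moreover, $J(a)/a\ge\bar J(\beta)$. Indeed, $J(a)=\bar J(\beta)$ if $a\ge1/2$, and $J(a)/a\ge2J(1/2)$ otherwise. Therefore $K^2\bar J(\beta)^2\lesssim\sigma^{-2}=2t$.

If $j\le4\beta K+1$, then $\alpha+j/K\lesssim\beta$. Eq.~(\ref{eq:doubling}) then gives $g(j/K)\gtrsim j/(K\bar J(\beta))$, and so
\[
\sum_{j\le4\beta K+1}g(j/K)^{-2}\lesssim K^2\bar J(\beta)^2\lesssim t .
\]

\paragraph{Step 2: the remaining ranks.}
If $\beta\ge1/4$, no ranks remain. Otherwise, for $x\in(4\beta,1]$, let $r(x)=Q(x/2)-Q(s)>0$. Since $s\gtrsim\alpha$, Eq.~(\ref{eq:doubling}) gives
\[
r(x)\le\int_0^x\frac{du}{\bar J(s+u)}\lesssim g(x).
\]
By Eq.~(\ref{eq:iso}), $\Pi(S^{r(x)})\ge x/2$, so $\Pi(U\cap S^{r(x)})\ge x/2-\beta>x/4$. Thus the decreasing rearrangement of $\mathbf 1_U\dist(\cdot,S)^{-2}$ is at least $r(x)^{-2}$ at the point $x/4$. Integrating and using Eq.~(\ref{eq:three}),
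\[
\sum_{4\beta K+1<j\le K}g(j/K)^{-2}\le K\int_{4\beta}^1\frac{dx}{g(x)^2}\lesssim K\int_U\frac{\Pi(dy)}{\dist(y,S)^2}\lesssim t .
\]
Together with Step~1, this proves $H_k\lesssim t$.

\paragraph{Step 3: the scalar upper bound.}
Write $Z_i=-Q(\xi_i)$ with independent uniform variables $\xi_i$, and let $\bar\xi=(\xi_{(k)}+\xi_{(k+1)})/2$. Put $j_i=k+1-i$ for $i\le k$ and $j_i=i-k$ for $i>k$. There is $C=C(p)\ge1$ such that, with probability at least $1-p$,
\begin{equation}\label{eq:spacing}
\bar\xi\le C\alpha,\qquad|\xi_{(i)}-\bar\xi|\ge\frac{j_i}{CK}\quad\text{for all }i .
\end{equation}
The first bound follows from $\E\bar\xi\le2\alpha$. For the second, represent the $K+1$ spacings as independent standard exponentials divided by their sum, which has mean $K+1$. The distance $|\xi_{(i)}-\bar\xi|$ is at least half the sum of $j_i$ consecutive spacings, counted from the one containing $\bar\xi$. For an infinite sequence of independent exponentials, the infimum of the running averages is almost surely positive. Applying this in each direction gives Eq.~(\ref{eq:spacing}).

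On this event, $J(\bar\xi\pm u)\le C\bar J(\alpha+u)$, so
\begin{equation}\label{eq:gaps}
|Q(\xi_{(i)})-Q(\bar\xi)|\ge g(j_i/K)/C^2 .
\end{equation}
Every alternative moves some arm to or across the level $-Q(\bar\xi)$. Hence $n_i=2(Q(\xi_i)-Q(\bar\xi))^{-2}$ is a certificate, and $T_k(\bZ)\le4C^4H_k$.

In particular, $t_k\lesssim H_k$, which with Steps~1 and~2 proves Theorem~\ref{thm:main}(a). Applying Steps~1 and~2 to the top-$k$ rule with $\Pi=\pi$ gives $t_k\gtrsim H_k$.

\paragraph{Step 4: algorithms that are correct on average.}
Suppose that $\Prob(\kappa(A)\ge k,\ \widehat A=A,\ \tau\le n)>1/2+p$. Modify the algorithm so that it returns $\emptyset$ rather than use more than $n$ samples, and let it first relabel the arms uniformly at random. The displayed probability is unchanged. The output distribution is now equivariant under permutations of the arms.

Define $\widetilde A(\bmu)=B$ if $\Prob_{\bmu}(\widehat A=B)>1/2$, and $\widetilde A(\bmu)=\emptyset$ if there is no such $B$. This is a neutral rule. Let $G$ be the set of instances with $\kappa(A(\bmu))\ge k$ and $\Prob_{\bmu}(\widehat A=A(\bmu))\ge(1+p)/2$. Then $1/2+p<(1+p)/2+\Prob(G)/2$, so $\Prob(G)>p$.

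Fix $\bmu\in G$, so that $\widetilde A(\bmu)=A(\bmu)$. If $\widetilde A(\bnu)\ne\widetilde A(\bmu)$, then $\Prob_{\bnu}(\widehat A=A(\bmu))\le1/2$. Let $N_i\in\R_+^{\cL}$ list the expected numbers of measurements of arm $i$ under $\bmu$. The chain rule for relative entropy and Pinsker's inequality give
\[
\frac12\sum_i\|\mu_i-\nu_i\|_{N_i}^2\ge\frac{p^2}2 .
\]
Thus $2N/p^2$ is a certificate for $\widetilde A$, and $T_{\widetilde A}\le2n/p^2$ on $G$. Part~(a), applied to $\widetilde A$, forces $n>p^2c_pt_k/2$. Decreasing $c_p$ proves part~(b).

\paragraph{Step 5: evaluating the benchmark.}
Let $h=J(\alpha)/\alpha$. For $u\ge\alpha$, we have $\bar J(u)\le hu$, so $g(x)\ge h^{-1}\log(1+x/\alpha)$. Also, $g(1/K)\le1/(kh)$ and $g(1)\le|Q(\alpha)|+1/J(1/2)$. Hence
\[
k^2h^2+\frac K{(|Q(\alpha)|+1/J(1/2))^2}\ \lesssim\ H_k\ \le\ \sum_{j=1}^K\frac{h^2}{\log^2(1+j/k)}\ \lesssim\ h^2\Bigl(k^2+\frac K{\ell^2}\Bigr).
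\]
For the standard Gaussian law, $h\asymp\sqrt\ell$ and $|Q(\alpha)|\lesssim\sqrt\ell$. For the standard Laplace law, $h=1$ and $|Q(\alpha)|\le\ell$. This completes the proof of Proposition~\ref{prop:bench}.

The lower bound in Corollary~\ref{cor:lc} follows by scaling the Laplace model. For the upper bound, the principal score is log-concave with variance $\lambda$, so its density is at most a universal multiple of $\lambda^{-1/2}$. By Eq.~(\ref{eq:spacing}), the certificate of Step~3 then has size at most $C_p\lambda^{-1}K^2\sum_jj^{-2}$.\qed

\section{Proof of Theorem~\ref{thm:sharp}}

We use the following form of the optimal Gaussian allocation of \citet{gk16}.

\begin{lemma}[Scalar allocation]\label{lem:scalar}
Suppose $\Delta_j=z_1-z_j>0$ for all $j\ge2$. There are $w_j>0$ with $\sum_{j\ge2}w_j^2=1$ such that $T_1(z)\le2\sum_{j\ge2}(1+w_j)^2/\Delta_j^2$.
\end{lemma}

\begin{proof}
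An allocation is a certificate if $1/n_1+1/n_j=\Delta_j^2/2$ for every $j\ge2$. For $n_1>2/\min_j\Delta_j^2$, define $n_j$ by this equation and put $w_j=n_j/n_1$. As $n_1$ increases, $\sum_jw_j^2$ decreases continuously from infinity to zero. Choose $n_1$ so that it equals one. Then $n_j=2(1+w_j)/\Delta_j^2$ and $n_1=\sum_{j\ge2}n_jw_j$. Summing gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\pi=\mathcal N(0,\lambda)$ and fix $\epsilon\in(0,1/2)$.

\paragraph{Lower bound.}
Put $s=\epsilon/K$ and $r=Q(1-s)+Q(1-\epsilon)$, so that $r^2=(2+o(1))\lambda\log K$. Fix $\mu_2,\dots,\mu_K$. Let $V_B$ be the set of values of $\mu_1$ that give answer $B$, and let $v_B=\Pi(V_B)$. Applying Eq.~(\ref{eq:iso}) to the complement of $V_B$ gives
\[
\Pi\{y:\dist(y,V_B^c)\ge r\}\le F(Q(v_B)-r).
\]
Since $F$ is log-concave, $F(z-r)/F(z)$ is nondecreasing in $z$. If $v_B\le1-s$, the right side is therefore at most $v_B\,\epsilon/(1-s)\le2\epsilon v_B$. Summing over these $B$ gives $\Prob(\Pi(S_1)>s,\ d_1\ge r)\le2\epsilon$. With Lemma~\ref{lem:landau} for $k=1$, we obtain, for every $j$,
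\[
\Prob\bigl(\kappa(A)\ge1,\ d_j\ge r\bigr)\le6\epsilon .
\]
By Markov's inequality, outside an event of probability $6\sqrt\epsilon$, either the answer is trivial or at least $(1-\sqrt\epsilon)K$ arms have $d_j<r$. In the second case, Lemma~\ref{lem:cert} gives $T_A\ge2(1-\sqrt\epsilon)K/r^2$. Let $K\to\infty$ and then $\epsilon\downarrow0$.

\paragraph{Upper bound.}
By scaling, take $\lambda=1$. Let $\Delta_j$ be the gaps to the largest entry of $\bZ$. We use three facts. First, $\max_iZ_i/\sqrt{2\log K}\to1$ in probability. Second, the number of entries above $\epsilon\sqrt{2\log K}$ is $O_{\Prob}(K^{1-\epsilon^2})$. Third, $\max_j\Delta_j^{-2}=O_{\Prob}(\log K)$, by Eq.~(\ref{eq:gaps}) with $k=1$. Together they give
\[
\sum_j\Delta_j^{-2}\le\frac{(1+o_{\Prob}(1))K}{2(1-\epsilon)^2\log K}.
\]
Since $(1+w)^2\le1+\epsilon+(1+1/\epsilon)w^2$, Lemma~\ref{lem:scalar} gives
\[
T_1(\bZ)\le2(1+\epsilon)\sum_j\Delta_j^{-2}+O_{\Prob}(\log K).
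\]
As $\epsilon$ is arbitrary, this matches the lower bound. The statements on the gain follow by applying the scalar result to the individual objectives.
\end{proof}

\section{Proof of Theorem~\ref{thm:orders}}

\begin{proof}
Put $\sigma=\sqrt{2/t}$. Let $D(x)=\{y:y\prec x\}$ and $z(x)=Q(\Pi(D(x)))\in[-\infty,\infty]$, and define
\[
z_\sigma(x)=\inf\{z(x'):\|x'-x\|<\sigma\}.
\]

\paragraph{Step 1: the winner.}
For $u\in(0,1)$, let $G=\{x:\Pi(D(x))\ge u\}$. We claim that $\Pi(G)\le1-u$. Otherwise, $\Pi(G)=1-u+\eta$ with $\eta>0$, and every $x\in G$ has $\Pi(D(x)\cap G)\ge\eta$. Draw $N$ independent points from $\Pi(\cdot\mid G)$. With probability at least $1-N(1-\eta)^{N-1}$, each of them lies strictly above another. This probability is positive for large $N$, which is impossible because a finite partially ordered set has a minimal element.

Thus $\Pi(z<c)\ge F(c)$ for every real $c$. Since $\{z_\sigma<c\}=\{z<c\}^\sigma$, Eq.~(\ref{eq:iso}) gives $\Pi(z_\sigma<c)\ge F(c+\sigma)$. In other words, $z_\sigma(\mu_1)$ is stochastically dominated by $Z_1-\sigma$.

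\paragraph{Step 2: the other arms.}
Let $E=\{A_\prec(\bmu)=\{1\},\ T_{A_\prec}(\bmu)<t\}$. Condition on $\mu_1$, fix $x$ with $\|x-\mu_1\|<\sigma$, and put $\rho_j=\dist(\mu_j,D(x)^c)$ for $j\ge2$.

A unique maximal arm lies above all other arms. Hence replacing $\mu_1$ by $x$ and $\mu_j$ by a point outside $D(x)$ gives an answer other than $\{1\}$. On $E$, a certificate of total size less than $t$ therefore satisfies $|n_1|\sigma^2+|n_j|\rho_j^2\ge2=t\sigma^2$. Since $\sum_{j\ge2}|n_j|<t-|n_1|$, it follows that
\[
\sum_{j\ge2}\rho_j^{-2}\le\sigma^{-2}.
\]
The $\rho_j$ are conditionally independent. By Eq.~(\ref{eq:iso}), $\Prob(\rho_j\ge r\mid\mu_1)\le F(z(x)-r)$, so $\rho_j$ is stochastically dominated by $(z(x)-Z_j)_+$. Consequently,
\[
\Prob(E\mid\mu_1)\le\Psi(z(x)),\qquad\text{where }\Psi(c)=\Prob\Bigl(\sum_{j\ge2}(c-Z_j)_+^{-2}\le\sigma^{-2}\Bigr).
\]
The function $\Psi$ is the distribution function of the root $c>\max_{j\ge2}Z_j$ of $\sum_{j\ge2}(c-Z_j)^{-2}=\sigma^{-2}$. It is thus nondecreasing and right-continuous. Taking the infimum over $x$ and using Step~1 gives
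\begin{equation}\label{eq:event}
\Prob(E)\le\E\Psi(z_\sigma(\mu_1))\le\Prob\Bigl(\sum_{j\ge2}(Z_1-Z_j-\sigma)_+^{-2}\le\sigma^{-2}\Bigr).
\end{equation}

\paragraph{Step 3: the scalar certificate.}
On the last event, let $\Delta_j=Z_1-Z_j>\sigma$ and $u_j=\sigma/(\Delta_j-\sigma)$, so that $\sum_ju_j^2\le1$. Lemma~\ref{lem:scalar} gives
\[
T_1(\bZ)\le t\sum_{j\ge2}\frac{(1+w_j)^2u_j^2}{(1+u_j)^2}.
\]
Fix $w\in(0,1]$. The function $u\mapsto(1+w)^2u^2/(1+u)^2-u^2$ on $[0,\infty)$ is maximized where $(1+u)^3=(1+w)^2$. Its maximum is
\[
\bigl((1+w)^{2/3}-1\bigr)^3=w^2\bigl((1+1/w)^{2/3}-(1/w)^{2/3}\bigr)^3\le(\gamma-1)w^2,
\]
where the inequality uses the concavity of $y\mapsto y^{2/3}$. Hence $T_1(\bZ)\le t\sum_j(u_j^2+(\gamma-1)w_j^2)\le\gamma t$. For $K=2$, the event says that $\Delta_2\ge2\sigma$, so $T_1(\bZ)=8/\Delta_2^2\le t$.

The events on the right of Eq.~(\ref{eq:event}) for the $K$ possible winners are disjoint. Summing over the winner completes the proof.
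\end{proof}

\section{Proof of Theorem~\ref{thm:pareto}}

\begin{proof}
In this proof $\ell=\log K$, implicit constants may depend on $\theta$, and ``with high probability'' means with probability tending to one. Let
\[
q(x)=\prod_{m=1}^M(1-\Phi(x_m))
\]
be the probability that a fresh arm dominates $x$, where $\Phi$ is the standard normal distribution function. Put $q_i=q(\mu_i)$. Then $\Gamma_i=-\log q_i$ has the $\mathrm{Gamma}(M,1)$ law, and $\E q_i^{c-1}=c^{-M}$ for $c>0$.

In Steps~1--3, we have $M/\ell\to\theta$ and write $b=b(\theta)$. The event $G=\{\max_{i,m}|\mu_{i,m}|\le\sqrt{3\ell}\}$ then holds with high probability.

\paragraph{Step 1: the size of the answer.}
We show that if $b>0$, then with high probability there are at least $K^{b-o(1)}$ optimal arms and at least $K^{b-o(1)}$ dominated arms.

First let $\theta\le2$. By Stirling's formula, the density of $\Gamma_i$ at $\ell+O(\log\ell)$ is $K^{b-1+o(1)}$. The numbers of arms with $q_i\le1/(K\ell)$ and with $q_i\ge\ell/K$ are therefore binomial, with means at least $K^{b-o(1)}$. Given its mean, an arm of the first kind is dominated with probability at most $1/\ell$. An arm of the second kind is optimal with probability at most $(1-\ell/K)^{K-1}=o(1)$. Binomial concentration and Markov's inequality give the claim.

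Now let $2<\theta<2/\log2$. Since $\Gamma_i/\ell\to\theta$ in probability, all but $o_{\Prob}(K)$ arms are optimal. Let $N_i$ be the number of arms that dominate arm $i$ if $q_i\le1/K$, and zero otherwise. Put $N=\sum_iN_i$. Then
\[
\E N=K(K-1)\,2^{-M}\,\Prob(\Gamma_1\ge2\ell)=(1-o(1))K^22^{-M}=K^{b+o(1)}.
\]
Two dominance relations that share exactly one arm hold together with probability at most $3^{-M}$. Hence $\operatorname{Var}N\lesssim\E N+K^33^{-M}=o((\E N)^2)$, because $\theta\log(4/3)<1$. The truncation at $q_i\le1/K$ gives $\E\sum_iN_i^2\le2\E N$. By Cauchy--Schwarz, the number of dominated arms is at least $N^2/\sum_iN_i^2$, which is at least $K^{b-o(1)}$ with high probability.

\paragraph{Step 2: the lower bound.}
If $b>0$, apply Theorem~\ref{thm:main}(a) with $k=\lfloor K^{b-\epsilon}\rfloor$, for small $\epsilon>0$ and arbitrarily small $p$. Since $t_k\gtrsim k^2$, this gives $T_{\mathrm P}\ge K^{2b-3\epsilon}$ with high probability.

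On $G$, any arm can be moved by $O(\ell)$ so that it dominates all other arms, or so that all other arms dominate it. One of these moves changes the answer. Lemma~\ref{lem:cert} therefore gives $T_{\mathrm P}\gtrsim K/\ell^2$ for every $\theta$.

\paragraph{Step 3: the upper bound.}
We use a gap-based certificate in the spirit of \citet{auer16}. Let $h_{ij}=\min_m(\mu_{j,m}-\mu_{i,m})$, which is almost surely nonzero. When $h_{ij}\ne0$, arm $j$ dominates arm $i$ exactly if $h_{ij}>0$.

Put $r=\ell^{-2}$. Call an ordered pair $(i,j)$ \emph{critical} if $|h_{ij}|\le2r$ and $h_{ij'}\le2r$ for all $j'\ne i$. Let $r_i$ be the minimum of $r$ and of $|h_{jj'}|/2$ over the critical pairs $(j,j')$ that contain $i$.

Suppose that each arm $i$ moves by less than $r_i$. If $h_{ij}>2r$ for some $j$, then arm $i$ remains dominated. For any other arm $i$, each $h_{ij}$ is either below $-2r$ or belongs to a critical pair, so it keeps its sign. The answer is unchanged. Hence $n_i=2/r_i^2$ is a certificate, and
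\begin{equation}\label{eq:pareto}
T_{\mathrm P}\le2K\ell^4+16\sum_{(i,j)\text{ critical}}h_{ij}^{-2}.
\end{equation}

We have $\Prob(h_{ij}>u\mid\mu_i=x)=q(x+u\mathbf 1)$. The Gaussian hazard rate at $y$ is at most $1+|y|$. For $\|x\|_\infty\le\sqrt{3\ell}$ and $|u|\le2r$, this gives
\[
q(x+u\mathbf 1)=q(x)\bigl(1+O(\ell^{3/2}|u|)\bigr).
\]
For large $K$, the conditional probability that $(i,j)$ is critical with $|h_{ij}|\le\epsilon$ is thus $O(\epsilon\,\ell^{3/2}q(x)e^{-Kq(x)/4})$.

Take $c=\min\{\theta,2\}$. Since $e^{-y/4}\lesssim y^{c-2}$ for $y>0$,
\[
K^2\,\E\bigl[q_1e^{-Kq_1/4}\bigr]\lesssim K^c\,\E q_1^{c-1}=K^cc^{-M}=K^{b+o(1)}.
\]
So there is $\Lambda=K^{b+o(1)}$ such that, for every $\epsilon>0$, the expected number of critical pairs with $|h_{ij}|\le\epsilon$, counted on $G$, is at most $\Lambda\epsilon$. With high probability, no critical pair has $|h_{ij}|\le1/(\Lambda\ell)$. The expected sum of $h_{ij}^{-2}$ over the other critical pairs, on $G$, is at most
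\[
\int_{1/(\Lambda\ell)}^\infty2\epsilon^{-3}\Lambda\epsilon\,d\epsilon=2\Lambda^2\ell .
\]
Markov's inequality and Eq.~(\ref{eq:pareto}) complete the proof of part~(a).

\paragraph{Step 4: many objectives.}
Let $M/\ell\to\infty$, and put $D_{ij}^2=\sum_m(\mu_{i,m}-\mu_{j,m})_+^2$. The summands are independent and subexponential with mean one. By Bernstein's inequality and a union bound, with high probability $D_{ij}^2=(1+o(1))M$ uniformly over $i\ne j$.

All arms are then optimal, and the alternatives are the instances in which some arm dominates another. Minimizing one coordinate at a time shows that $n$ is a certificate exactly when $1/n_i+1/n_j\le D_{ij}^2/2$ for all $i\ne j$. A common value $n_i=(4+o(1))/M$ satisfies these constraints. Conversely, they imply $n_i+n_j\ge8/D_{ij}^2$, and summing over pairs gives $\sum_in_i\ge(4-o(1))K/M$. This proves part~(b).
\end{proof}

\end{document}
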